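# Varying-coefficient mixture of experts with a Poisson-measured regulator: separating regulation from arbitrary shifts in composition

Claude

*Autonomous unpublished manuscript*

## Abstract

A gene–gene association that changes during development may reflect a change in regulation or a change in which cells are present. Varying-coefficient mixtures of experts were introduced to tell these apart, but they treat the regulator's expression as known, whereas sequencing supplies only a Poisson count. We study negative binomial experts with one such regulator, bounded expression and depth, and a common unknown dispersion. The joint law of class and true expression is arbitrary and may differ from cell to cell.

For coefficients of known smoothness, we construct simultaneous confidence sets with finite-sample coverage. Suppose that the number of classes is correct, the experts are distinct, and the regulator is dispersed within each class. Then, wherever each slope is irrational or locally constant, the radius is within a factor $n^{o(1)}$ of the rate attainable with all latent variables observed.

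At irrational slopes an unbounded factor is unavoidable, already when the regulator has a density. For badly approximable slopes, the logarithm of the optimal factor has order $(\log n)^{1/3}(\log\log n)^{2/3}$ if some slope is positive, and order $(\log\log n)^2\log\log\log n$ if all are negative. The exponents $1/3$ and $2$ are sharp for almost all slopes. Nevertheless, slopes near zero make the minimax rate slower than every power of $n$.

## 1. Introduction

Single-cell time courses are used to learn when one gene begins to activate or repress another. The population of cells changes over the same period, so an observed association can drift while every cell obeys a fixed regulatory law. Zhao, Greenwood and Zhang (2026), building on the nonparametric regression mixtures of Huang, Li and Wang (2013), proposed the varying-coefficient mixture of experts (VCMoE) to separate these explanations. In their analysis of mouse cortex, a target count is regressed within latent classes on the log-normalized counts of its regulators.

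This leaves a second route by which composition can imitate regulation. A regulator's count is a Poisson measurement of its expression (Sarkar and Stephens, 2021), and the resulting attenuation depends on how expression is distributed across cells. Consider one class, equal library sizes and a constant negative slope. While all cells express the regulator equally, the two counts are independent. Once expression becomes dispersed, they are negatively associated. A regression on the observed count then reports an onset of repression, although the slope never changed. This example does not show that the cortical finding is an artefact. It shows that adjusting for class proportions does not settle the question.

We therefore ask how accurately regulation can be inferred when the entire distribution of cell states is unknown and shifts arbitrarily. This is an errors-in-variables problem with an infinite-dimensional nuisance parameter, in the tradition of Kiefer and Wolfowitz (1956).

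Existing corrections address other regimes. Li, Palta and Shao (2004) treat a Poisson surrogate in linear regression. Shi, Zhou and Zhang (2022) obtain optimal rates for linear regression on log-expression, with sequencing depth tending to infinity. Barry, Roeder and Katsevich (2024) allow counts on both sides, with a binary latent predictor. Jiang and Ma (2022) study count responses with additive covariate errors. We know of no optimal rates for a log-linear relation between two counts at bounded depth with an unrestricted latent distribution, even for one class and constant coefficients.

The usual way to eliminate a latent distribution is an exactly unbiased estimating equation (Stefanski and Carroll, 1987; Tsiatis and Ma, 2004; Bonhomme, 2012). Dhaene and Weidner (2023) propose approximate equations when exact ones are missing. We follow that general idea, and our main task is to determine how much variance a given reduction in bias costs.

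The answer depends on the arithmetic of the slope. Continued fractions also govern boxcar deconvolution (Johnstone and Raimondo, 2004), where they describe a known kernel width. Here they describe the unknown parameter. The closest analytic work is by Coman and Poletsky (2010), who compare the size of polynomials on the curve $(e^z,e^{\alpha z})$ with their size on a bidisc. We need series that are very small on such a curve and have a substantial derivative across it.

Under the model and conditions of Sections 2 and 3, we make four contributions.

1. We construct confidence bands and a test of constant slopes that are valid for every sequence of compositions. Validity needs only an upper bound on the number of classes.
2. With distinct experts and a dispersed regulator in every class, the bands lose only $n^{o(1)}$ against an oracle wherever each slope is irrational or locally constant. For constant coefficients this gives $n^{-1/2+o(1)}$ at every slope.
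3. We prove lower bounds on the logarithm of this loss. They match up to constants for badly approximable slopes, and in the exponent for almost all slopes. Activation and repression have different rates.
4. We show that no polynomial rate is attainable uniformly near slope zero.

Section 2 defines the model. Section 3 gives the procedure and the main theorems, and Section 4 derives bands and tests. Section 5 discusses limitations. All proofs are in the supplementary material in Section 6.

## 2. Varying-coefficient mixture of experts with a measured regulator

Fix $B>1$ and an integer $K\ge1$. Cell $i=1,\dots,n$ is observed at time $u_i=i/n$, with known library size $s_i\in[1/B,B]$. It has a latent class $\mathcal C_i\in\{1,\dots,K\}$ and a latent regulator expression $\Lambda_i$, with $Z_i=\log(1+\Lambda_i)\in[0,B]$.

The *composition* $G_i$ is the joint law of $(Z_i,\mathcal C_i)$. It is unrestricted, so it accommodates any gating function of time and true expression. Cells are independent. Given $Z_i$ and $\mathcal C_i=k$, the two observed counts are independent, with

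$$
X_i\sim\mathrm{Poisson}(s_i\Lambda_i),\qquad
Y_i\sim\mathrm{NB}\bigl(\text{mean } s_i e^{a_k(u_i)+\alpha_k(u_i)Z_i},\ \text{size } r(u_i)\bigr). \tag{1}
$$

At a fixed time the parameter is $\theta=(r,(a_k,\alpha_k)_{k\le K})\in\Theta=[1/B,B]\times[-B,B]^{2K}$. We call $\ell_k(z)=a_k+\alpha_kz$ the *lines* of $\theta$, and write $P^s_{\theta,G}$ for the law of one pair of counts. Since labels are arbitrary, we minimize over permutations $\sigma$ and use

$$
d(\theta,\theta')=|r-r'|+\min_\sigma\max_k\bigl(|a_k-a'_{\sigma(k)}|+|\alpha_k-\alpha'_{\sigma(k)}|\bigr).
$$

For $0<\nu<\infty$, let $\mathcal H_\nu$ consist of the maps $\theta:[0,1]\to\Theta$ whose coordinates have Hölder norm of order $\nu$ at most $B$. Let $\mathcal H_\infty$ consist of the constant maps; we call this the *static model*. The usual pointwise rate when $Z_i$ and $\mathcal C_i$ are observed is

$$
\rho_n=n^{-1/(2+1/\nu)}.
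$$

A slope cannot be learned from a class that is absent, or in which the regulator is constant. For $\kappa>0$, call $G$ *$\kappa$-spread* if

$$
\int p(z)^2\,G(dz\times\{k\})\ge\kappa\int_0^Bp(z)^2\,dz
$$

for every $k$ and every real polynomial $p$ of degree at most $K$. This holds for some $\kappa$ exactly when every class has at least $K+1$ support points. The condition is convex and weakly closed. We use it for accuracy but not for coverage.

## 3. Estimation

### 3.1 Local estimator

Let $H(P,P')=\|\sqrt p-\sqrt{p'}\|_2$ be the Hellinger distance. We use the following result of Le Cam (1986, Section 16.4); see also Birgé (2013). Suppose that $\mathcal P_i$ and $\mathcal Q_i$ are convex sets of laws on a countable space, at Hellinger distance $H_i$. Then there is a possibly randomized test between products of members of the $\mathcal P_i$ and products of members of the $\mathcal Q_i$ whose two worst-case error probabilities are at most

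$$
\exp\Bigl(-\tfrac12\sum_iH_i^2\Bigr). \tag{2}
$$

Divide $[0,1]$ into $\lceil n^{1/(2\nu+1)}\rceil$ equal windows, with one window in the static model. Each contains of order $\rho_n^{-2}$ design points. For each window, round the Taylor coefficients of $\theta$ of order less than $\nu$ at its midpoint to multiples of $1/n$. This partitions $\mathcal H_\nu$ into $n^{O(1)}$ *bins*. Two members of a bin differ by $O(\rho_n)$ on the window.

For a window, two bins $\mathcal A,\mathcal A'$, and an integer $1\le q\le n$, define at each $u_i$ in the window

$$
\mathcal P_i=\operatorname{conv}\{P^{s_i}_{\theta(u_i),G}:\theta\in\mathcal A,\ G\text{ arbitrary}\},
$$

$$
\mathcal Q_i=\operatorname{conv}\{P^{s_i}_{\theta(u_i),G}:\theta\in\mathcal A',\ G\text{ is }1/q\text{-spread}\}.
$$

Let $N_n=n^{O(1)}$ be the number of these choices, and fix $\eta\in(0,1)$. Run Le Cam's test whenever the sets are nonempty and (2) is at most $\eta/(nN_n)$. Discard $\mathcal A$ if the test rejects the $\mathcal P_i$.

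The confidence set $\widehat{\mathcal S}_n$ consists of those $\theta\in\mathcal H_\nu$ whose bin survives in every window. Any member serves as a point estimator. Its radius about the true function $\theta$ is

$$
R_n(u)=\sup_{\theta'\in\widehat{\mathcal S}_n}d\bigl(\theta'(u),\theta(u)\bigr),\qquad \sup\emptyset=0.
$$

### 3.2 Asymptotic properties

Let $q_1,q_2,\dots$ be the continued-fraction denominators of an irrational number. The number is *badly approximable* if $q_{j+1}=O(q_j)$. We call it *typical* if $q_{j+1}=q_j^{1+o(1)}$. Badly approximable numbers are dense, almost every real number is typical, and both properties are preserved by taking reciprocals (Khinchin, 1964).

To each slope $\alpha$ we attach a nondecreasing function $\Psi_\alpha$, constructed in Lemma 3, of the following order.

| Slope $\alpha$ | Order of $\Psi_\alpha(L)$ |
|---|---|
| rational | $\log L$ |
| irrational | $o(L)$ |
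| typical, positive | $L^{1/3+o(1)}$ |
| typical, negative | $(\log L)^{2+o(1)}$ |
| badly approximable, positive | $L^{1/3}(\log L)^{2/3}$ |
| badly approximable, negative | $(\log L)^2\log\log L$ |

The procedure does not use this classification.

**Theorem 1.** *Let $0<\nu\le\infty$.*

*(a) For every $n$, every $\theta\in\mathcal H_\nu$ and all $G_1,\dots,G_n$, we have $P(\theta\in\widehat{\mathcal S}_n)\ge1-\eta/n$.*

*(b) Fix $u_0\in[0,1]$, $\kappa>0$, and $\theta^\circ\in\Theta$ with $K$ distinct lines. Let $\theta\in\mathcal H_\nu$, which may depend on $n$, satisfy $|\theta(u_0)-\theta^\circ|\le(\log n)^{-4}$. Suppose that $G_i$ is $\kappa$-spread for all $u_i$ in a fixed neighbourhood of $u_0$ (for all $i$ in the static model). Then $R_n(u_0)\to0$ in probability.*

*(c) Suppose in addition that, for each $k$, either $\alpha_k^\circ$ is irrational or $\alpha_k(\cdot)=\alpha^\circ_k$ on that neighbourhood. Then, for a constant $C$ and with probability tending to one,*

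$$
R_n(u_0)\le\rho_n\exp\Bigl\{C\sum_{k=1}^K\Psi_{\alpha_k^\circ}(\log n)\Bigr\}=\rho_n\,n^{o(1)}. \tag{3}
$$

For a fixed parameter in the static model, the extra condition in (c) is automatic. The next theorem shows that the loss at irrational slopes belongs to the problem.

**Theorem 2.** *Fix $u_0\in(0,1)$ and $\theta\in\mathcal H_\nu$ with values in the interior of $\Theta$, Hölder norms less than $B$, and distinct lines at $u_0$. Suppose that $\alpha=\alpha_1(u_0)$ is irrational. Let all $G_i$ equal a fixed $G$ such that $G(\cdot\times\{1\})$ has compact support in $(0,B)$ and dominates a positive multiple of Lebesgue measure on some interval.*

*Then there are $M_n\to\infty$, compositions $G_i'$, and $\theta'\in\mathcal H_\nu$ differing from $\theta$ only in $\alpha_1$, such that*

$$
\alpha_1'(u_0)-\alpha_1(u_0)=\rho_nM_n
$$

*and the total variation distance between the two sample laws tends to zero. If $\alpha$ is typical or badly approximable, $\log M_n$ has the order in the corresponding row of the table, with $L=\log n$. In the static model, $G_i'$ does not depend on $i$.*

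Any confidence set with coverage $1-\eta$ must contain $\theta'$ with probability at least $1-\eta-o(1)$ under $\theta$. Its radius is then at least $\rho_nM_n$. Applying this to each class gives the sharpness of (3). For example, with one class and a constant badly approximable slope, the optimal radius is

$$
n^{-1/2}\exp\bigl\{\Theta\bigl((\log n)^{1/3}(\log\log n)^{2/3}\bigr)\bigr\}\qquad\text{for activation},
$$

$$
n^{-1/2}\exp\bigl\{\Theta\bigl((\log\log n)^{2}\log\log\log n\bigr)\bigr\}\qquad\text{for repression}.
$$

The role of arithmetic has a short explanation. Put $\xi=1+\Lambda$ and $\mu=e^a\xi^\alpha$. Factorial moments estimate polynomials in $(\xi,\mu)$ without bias. A rational slope gives a polynomial relation between $\xi$ and $\mu$, and hence an exact estimating equation. For an irrational slope, the complexified curve returns to each value of $\mu$ at a dense set of arguments of $\xi$, so only approximate relations exist. The sign matters because $\xi$ and $\mu$ can tend to zero together on that curve only when $\alpha>0$.

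**Theorem 3.** *Let $K=1$, fix $a$, $r$ and $\gamma>0$, and let $G$ be uniform on $[0,B]$. Put $\alpha_n=-n^{-\gamma}$. For all large $n$ and every function $\alpha(\cdot)$ with $\sup_u|\alpha(u)-\alpha_n|\le n^{-2\gamma}$, there are compositions with $1/2\le dG_i/dG\le3/2$ such that the sample laws under $(\alpha(\cdot),G_1,\dots,G_n)$ and $(\alpha_n,G,\dots,G)$ are within $O(1/n)$ in total variation.*

These compositions are all $1/(2B)$-spread, and $\gamma$ is arbitrary. The minimax error is therefore $n^{-o(1)}$, even in the static model with spread compositions, where Theorem 1 gives $n^{-1/2+o(1)}$ at every fixed parameter. Heinrich and Kahn (2018) found a gap between pointwise and minimax rates in finite mixtures. Both rates are polynomial in their setting.

## 4. Confidence bands and hypothesis tests

### 4.1 Confidence bands

Let $\alpha_{(1)}(u)\le\dots\le\alpha_{(K)}(u)$ be the ordered slopes. As the band for $\alpha_{(k)}(u)$, take the interval from its infimum to its supremum over $\widehat{\mathcal S}_n$. By Theorem 1(a), these bands cover simultaneously in $k$ and $u$. Ordered slopes are 1-Lipschitz with respect to $d$, so each band has width at most $2R_n(u)$.

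### 4.2 Hypothesis tests for constant coefficients

Reject the hypothesis that all slopes are constant when $\widehat{\mathcal S}_n$ has no member with constant slopes. The test has level $\eta$ for all compositions, and for all intercept and dispersion functions allowed in $\mathcal H_\nu$. A composition may give a class zero mass, so an upper bound $K$ on the number of classes suffices for validity.

Suppose that Theorem 1(c) applies at two times. By the triangle inequality, the power tends to one if an ordered slope differs between them by more than the sum of the two bounds (3). Conversely, Theorem 2 with constant $\theta$ and $\nu<\infty$ gives a change of height $\rho_nM_n$ against which no test has asymptotic power above its level. Theorem 3 gives undetectable changes of size $n^{-2\gamma}$ across the whole time course.

## 5. Discussion

In model (1), and under the conditions of Theorem 1, regulation can be separated from arbitrary changes in composition at almost the oracle rate, without increasing sequencing depth. The guarantee cannot be uniform. When regulation is weak, as it is just after onset, a shift in composition can conceal a change much larger than the usual standard error.

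We have assumed one regulator, a size parameter common to the classes, and known smoothness. The analysis of Zhao et al. (2026) uses several regulators and class-specific dispersions, which our proofs do not cover. The procedure establishes what is attainable and is not offered as a practical algorithm. Its constants have not been optimized, and the distinction between activation and repression is asymptotic. We have not determined the rate at a time when a varying slope passes through a rational value.

## 6. Supplementary material

The letters $C$ and $c$ denote positive constants that may change between lines. They may depend on the fixed quantities in a statement, but not on $n$, $L$ or $T$.

We use the two-constants theorem in the following form (Ransford, 1995, Section 4.3). If $f$ is holomorphic with $|f|\le1$ on a bounded domain, and $|f|\le\epsilon\le1$ on a segment in it, then $|f|\le\epsilon^c$ on any given compact subset. The exponent depends only on these three sets.

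### S1. Estimable power series

For $F(\xi,\mu)=\sum_{l,j\ge0}c_{lj}\xi^l\mu^j$, put

$$
F[z,w]=F(e^z,e^w),\qquad \|F\|_R=\sum_{l,j}|c_{lj}|R^{l+j}\sqrt{l!}.
$$

Then $\|FF'\|_R\le\|F\|_{2R}\|F'\|_{2R}$ and $\|\partial_wF\|_R\le\|F\|_{2R}$, where $\partial_w=\mu\partial_\mu$. On a fixed bounded set, derivatives of any fixed order are $O(\|F\|_R)$ when $R$ is a large constant.

Let $\Pi_{\theta,G}$ be the law of $(Z,W)$, where $W=\ell_{\mathcal C}(Z)$. It is supported in $\mathcal D=[0,B]\times[-B',B']$, with $B'=B^2+B+2$. Put $m_j(r)=\prod_{p=0}^{j-1}(1+p/r)$, and let $F^{r,r'}$ be the series with coefficients $c_{lj}m_j(r')/m_j(r)$.

**Lemma 1.** *If $R$ is a sufficiently large constant, then for all real series $F$ of finite norm,*

$$
\Bigl|\int F^{r,r'}d\Pi_{\theta',G'}-\int F\,d\Pi_{\theta,G}\Bigr|\le2\|F\|_R\,H(P^s_{\theta,G},P^s_{\theta',G'}).
$$

*Proof.* Write $(x)_l$ for a falling factorial and condition on the latent variables. Then $E(X)_l=(s\lambda)^l$ and

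$$
E(X)_l^2=\sum_p\binom lp^2p!\,(s\lambda)^{2l-p}\le C^l\,l!.
$$

Expanding $(1+\lambda)^l$ gives an unbiased estimator of $\xi^l$ with $L^2$ norm at most $C^l\sqrt{l!}$.

Under size $r'$, we have $E(Y)_j=(s\mu)^jm_j(r')$. Also $E(Y)_j^2\le C^jj!^2$, because $Y$ has a uniformly exponential tail. Since $m_j(r)\ge j!/B^j$, the statistic $(Y)_j/\{s^jm_j(r)\}$ has $L^2$ norm at most $C^j$.

Multiply these conditionally independent statistics and sum with coefficients $c_{lj}$. The result $\psi$ has $L^2$ norm at most $\|F\|_R$ under both laws, and its two means are the two integrals. Cauchy–Schwarz applied to $\sum\psi(\sqrt p+\sqrt{p'})(\sqrt p-\sqrt{p'})$ finishes the proof. ∎

### S2. Fractional powers along a curve

Fix an irrational $\alpha^\circ$ and put $\beta^\circ=1/\alpha^\circ$. For a large integer $T$, let $Q=Q(T)$ be the least continued-fraction denominator of $\beta^\circ$ that is at least $10T$. Thus $Q=O(T)$ in the badly approximable case, and $Q=T^{1+o(1)}$ in the typical case. If $|\beta-\beta^\circ|\le Q^{-2}$, then

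$$
\{l\beta+j:0\le l<Q,\ j\in\mathbb Z\}\ \text{ meets every closed interval of length }1/(2T). \tag{4}
$$

Indeed, for the convergent $p/Q$, each $l\beta$ is within $2/Q$ of $lp/Q$, and the latter run through all multiples of $1/Q$ modulo one.

**Lemma 2.** *Fix $R\ge1$ and $w_0>0$. Let $T$ exceed a suitable constant, $Q\le L$, and $|\beta-\beta^\circ|\le Q^{-2}$. There are an integer $S\ge0$ and real series $V_t$, $0\le t<1$, with $V_0=\mu^S$, such that*

$$
\|V_t\|_R\le M,\qquad |V_t[\beta w,w]-e^{(S+t)w}|\le Me^{-L}\quad(-w_0\le w\le w_0).
$$

*One can take*

*(i) $\log M=C(Q\log Q+L/T^2+\log L)$ in all cases;*

*(ii) $\log M=CQ\log Q$ if $\beta<0$ and $T\ge C\log^2L$.*

*Proof.* We first approximate every exponential to moderate accuracy on a large disc. We then correct the approximation so that its error vanishes to high order at the origin.

*Step 1: interpolation in the frequency.* Let $J\ge1$ be an integer, chosen below. For $0\le t\le1+|\beta|$ and $|p|\le J$, let $t_p=l_p\beta+j_p$ be the smallest member of the set (4) within $1/(2T)$ of $t+2p/T$, represented with the least $l_p$. Then $|j_p|\le S:=\lceil C(Q+J/T)\rceil$. Define the Laurent polynomial

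$$
A_t=\sum_p\omega_p\xi^{l_p}\mu^{j_p},\qquad \omega_p=\prod_{p'\ne p}\frac{t-t_{p'}}{t_p-t_{p'}}.
$$

The rescaled nodes $(t_p-t)T/2$ are within $1/4$ of $p$. After this rescaling, the numerator of $\omega_p$ has modulus at most $(J+1)!^2$. Since $\prod_{j=1}^m(j-1/2)\ge m!/(m+1)$, the denominator has modulus at least $J!^2/(J+1)^2$. Hence $|\omega_p|\le(J+1)^4$.

Put $D=T/8$. For complex $|w|\le D$, the Hermite–Genocchi formula for the interpolation remainder gives

$$
|A_t[\beta w,w]-e^{tw}|\le|e^{tw}|\frac{(J+1)!^2}{(2J+1)!}\Bigl(\frac{2|w|}{T}e^{|w|/T}\Bigr)^{2J+1}\le e^{-2J}|e^{tw}|. \tag{5}
$$

For larger $t$, put $A_t=\mu^{\lfloor t\rfloor}A_{t-\lfloor t\rfloor}$. In case (ii), define also $A_t=\xi^lA_{t-l\beta}$ for $t<0$, with $l=\lceil t/\beta\rceil$. Inequality (5) persists.

In case (i), let $b=\max(4,4w_0,\log R)$. In case (ii), let $b$ be a sufficiently large constant multiple of $\log L$. Then

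$$
\|\mu^SA_t\|_R\le M_0e^{b|t|},\qquad \log M_0=C(Q\log Q+J/T+\log J+\log L), \tag{6}
$$

for $t\ge0$ in case (i), and for $t\ge-L$ in case (ii). For negative $t$ this uses $\|\xi^l\|_{2R}\le(2R\sqrt l)^l\le L^l$ and $l\le1+|t/\beta|$.

*Step 2: a basis.* In the two cases, respectively, define

$$
\Omega=\{\operatorname{Re}w<b\},\quad\zeta(w)=\frac{w}{2b-w};\qquad\qquad
\Omega=\{|\operatorname{Re}w|<b\},\quad\zeta(w)=\tan\frac{\pi w}{4b}.
$$

The function $\zeta$ maps $\Omega$ conformally onto the unit disc, with $\zeta(0)=0$. Put $e_m=\zeta^m\zeta'$. These functions are bounded by $C$ on $\overline\Omega$. On each boundary line, $e_m$ and $e_m'$ have $L^2$ norm at most $C(m+1)$. Fourier inversion and a contour shift, followed by Cauchy–Schwarz and Plancherel, give

$$
e_m(w)=\int e^{tw}\phi_m(t)\,dt\quad(w\in\overline\Omega),\qquad\int e^{b|t|}|\phi_m(t)|\,dt\le C(m+1). \tag{7}
$$

In case (i), $\phi_m$ vanishes on $t<0$, because $e_m$ is a rational function that vanishes at infinity and has its only pole at $2b$.

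Let $\Omega_D=\Omega\cap\{|w|<D\}$. On its boundary, $|\zeta|\ge e^{-\gamma}$ for some $\gamma\le1/2$, as follows. On $\partial\Omega$ we have $|\zeta|=1$. On the circular part in case (i), $|\zeta|\ge D/(D+2b)$, so we may take $\gamma=16b/T$. On the circular part in case (ii), $|\operatorname{Im}w|\ge D/2$ and $|\zeta|\ge\tanh(\pi D/8b)$. The assumption $T\ge C\log^2L$ then allows $\gamma=1/L$.

Choose $N=\lceil2L\rceil$ and $J=\lceil\gamma N+C_1(b+\log L)\rceil$, with $C_1$ large.

*Step 3: correction.* For $m<N$, put $\tilde e_m(w)=\int A_t[\beta w,w]\phi_m(t)\,dt$. By (5) and (7), $|\tilde e_m-e_m|\le CNe^{-2J}$ on $\overline{\Omega_D}$. For $f$ holomorphic in $\Omega_D$ and continuous on its closure, let

$$
\langle f\rangle_m=\frac1{2\pi\mathrm i}\oint_{\partial\Omega_D}f(w)\zeta(w)^{-m-1}dw.
$$

Then $\langle e_{m'}\rangle_m=1\{m=m'\}$ and $|\langle f\rangle_m|\le De^{\gamma N}\sup|f|$ for $m<N$. These $N$ functionals vanish exactly when $f$ has a zero of order at least $N$ at the origin.

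The matrix $(\langle\tilde e_{m'}\rangle_m)$ differs from the identity by at most $CN^2De^{\gamma N-2J}\le1/2$ in the maximum row-sum norm. For each $t\in[0,1)$ we can therefore find coefficients with $|g_m|\le2De^{\gamma N+b-2J}\le N^{-2}$ such that

$$
f(w)=e^{tw}-A_t[\beta w,w]-\sum_{m<N}g_m\tilde e_m(w)
$$

vanishes to order $N$. Since $|f|\le C$, the maximum principle for $f/\zeta^N$ gives $|f|\le C(e^\gamma|\zeta|)^N$. On $[-w_0,w_0]$ we have $|\zeta|\le1/5$, so $|f|\le Ce^{-N}$ there.

For $t>0$, let $V_t$ be the coefficientwise real part of

$$
\mu^S\Bigl(A_t+\sum_{m<N}g_m\int_{t'\ge-L}A_{t'}\phi_m(t')\,dt'\Bigr).
$$

By (6) and (7), its norm is at most $CM_0e^b$. The omitted frequencies change $f$ on $[-w_0,w_0]$ by at most $Ce^{-(b-w_0)L}$, and $\mu^S$ multiplies the error by at most $e^{Sw_0}$. Finally, $J\le C(L/T+\log L)$ in case (i), and $J\le C\log L$ in case (ii). Substitution in (6) gives the stated values of $M$. ∎

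### S3. A series that nearly vanishes on one expert

**Lemma 3.** *Fix a real $\alpha^\circ$ and a large $R$. There is a nondecreasing function $\Psi=\Psi_{\alpha^\circ}$, of the order in the table and with $\log L\le\Psi(L)=o(L)$, having the following property.*

*Let $L$ be large and $\epsilon=e^{-2L}$. Let $\ell(z)=a+\alpha z$, where $|a|,|\alpha|\le B$ and $|\alpha-\alpha^\circ|\le L^{-3}$. If $\alpha^\circ$ is rational, require $\alpha=\alpha^\circ$. Then there is a finite sum $E$ of squares of real series, with $\|E\|_R\le e^{C\Psi(L)}$, such that on $\mathcal D$,*

$$
E[z,w]\ge\{w-\ell(z)\}^2-\epsilon, \tag{8}
$$

$$
E+|\partial_wE|\le\epsilon\quad\text{and}\quad\partial_w^2E\ge1\qquad\text{when }w=\ell(z). \tag{9}
$$

*Proof.* If $\alpha=\alpha^\circ=p/q$, take $E=C(\mu^q\xi^{p_-}-e^{qa}\xi^{p_+})^2$, where $p_\pm$ are the positive and negative parts of $p$.

Otherwise, put $\beta=1/\alpha$. Apply Lemma 2 with $3L$ in place of $L$, with $w_0=2B'$, and with a sufficiently enlarged $R$. Choose $T$ as follows.

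- For typical positive $\alpha^\circ$, take $T=\lceil(L/\log L)^{1/3}\rceil$ in case (i).
- For typical negative $\alpha^\circ$, take $T=\lceil C\log^2L\rceil$ in case (ii).
- For other irrational $\alpha^\circ$, take the largest $T$ with $Q(T)\le\sqrt L$ in case (i).

In each case $T\to\infty$, $Q\le L$ and $|\beta-\beta^\circ|\le Q^{-2}$. Let $\Psi$ be the running maximum of the resulting $\log M$. It has the required order, and in particular $M=e^{o(L)}$.

Write $\{t\}$ for the fractional part of $t$. For $0\le t<1$, define

$$
F_t=\mu^{\lceil|\beta|\rceil}\bigl(\xi V_t-\mu^{\lfloor t+\beta\rfloor}V_{\{t+\beta\}}\bigr).
$$

This is a power series of norm $O(M)$, and $|F_t[\beta w,w]|\le CMe^{-3L}$ for real $|w|\le w_0$.

These series cannot all be small at a point off the curve. For bounded real $x$, the function $\chi(t)=V_{\{t\}}[x,0]$ is bounded and periodic, with $\chi(0)=1$. Translation preserves its supremum norm, so

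$$
\sup_t|F_t[x,0]|=\|e^x\chi-\chi(\cdot+\beta)\|_\infty\ge|e^x-1|\,\|\chi\|_\infty\ge|e^x-1|.
$$

Given $P=(z_P,w_P)\in\mathcal D$ off the line, move the origin of the $(z,w)$ plane to the point of the line at height $w_P$. This rescales $\xi$ and $\mu$ by bounded factors. A suitable $F_t$ then gives a series $F_P$ of norm $O(M)$ with

$$
|F_P[z,\ell(z)]|\le CMe^{-3L}\quad(0\le z\le B),\qquad|F_P[P]|\ge c|w_P-\ell(z_P)|.
$$

Write $F_P[z,w]=F_P[z,\ell(z)]+\{w-\ell(z)\}D_P(z,w)$. The divided difference $D_P$ is $CM$-Lipschitz on $\mathcal D$.

Take a grid of mesh $c'/M$ in $\mathcal D$, and delete the points with $|w_P-\ell(z_P)|<c'/M$. At each of the $O(M^2)$ remaining points, $|D_P(P)|\ge c/2$ for large $L$. Every point of $\mathcal D$ is within $Cc'/M$ of a remaining point. For small $c'$, it follows that $\sum_PD_P^2\ge c^2/16$ throughout $\mathcal D$.

Now take $E=C\sum_PF_P^2$ with $C$ large. Its norm is $O(M^4)$. The inequality $(x+y)^2\ge x^2/2-y^2$ gives (8). Differentiation gives (9), since $\partial_wF_P=D_P$ on the line. ∎

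### S4. A Hellinger inequality

**Lemma 4.** *Fix $\kappa>0$ and $\theta^\circ$ with distinct lines, and put $\Psi=\sum_k\Psi_{\alpha_k^\circ}$. Let $\theta$ lie in a small fixed closed neighbourhood of $\theta^\circ$, and let $G$ be $\kappa$-spread. For arbitrary $\theta'$, $G'$ and $s\in[1/B,B]$, put $\delta=d(\theta,\theta')$ and $H=H(P^s_{\theta,G},P^s_{\theta',G'})$.*

*(a) For each $\delta_1>0$, the infimum of $H$ subject to $\delta\ge\delta_1$ is positive.*

*(b) Suppose that $\delta>0$ is sufficiently small and that the lines of $\theta$ satisfy the hypotheses of Lemma 3 with $L=\log(1/\delta)$. Then $H\ge\delta e^{-C\Psi(L)}$.*

*Proof.* Write $\Pi$ and $\Pi'$ for the two latent laws.

(a) Suppose first that $H=0$. A negative binomial count is Poisson with mean $se^W\Gamma$, where $\Gamma$ is an independent gamma variable with mean one and shape $r$. The generating function of $(X,Y)$ determines the Laplace transform, and hence the law, of $(\Lambda,e^W\Gamma)$. Since $P(e^W\Gamma\le x)\asymp x^r$ as $x\downarrow0$, we have $r=r'$. The joint moments of the bounded pair $(\Lambda,e^W)$ then agree, so $\Pi=\Pi'$.

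Each line of $\theta$ carries $K+1$ support points of $\Pi$. Two of them lie on the same line of $\theta'$. Thus every line of $\theta$ is a line of $\theta'$, and $\delta=0$.

The set of $(s,\theta,G,\theta',G')$ is compact, with the weak topology on compositions, and $H$ is continuous on it. This proves (a). It also shows that $\Pi'$ is uniformly weakly close to $\Pi$ when $H$ is small.

(b) We may assume that $H$ is small, since otherwise the claim is trivial. Relabel $\theta'$ optimally. Let $E_k$ be the series of Lemma 3 for $\ell_k$, so that $\epsilon=\delta^2$. In this proof $M$ denotes a quantity $e^{C\Psi(L)}$, with $C$ increasing finitely many times. Thus $M\delta\to0$ as $\delta\to0$.

By (9), $E_k=O(M\delta^2)$ on $\ell_k'$. If a series $F$ has norm at most $M$ and is $O(M\delta^2)$ on every line of $\theta$, Lemma 1 gives

$$
\Bigl|\int F^{r,r'}d\Pi'\Bigr|\le M(H+\delta^2). \tag{10}
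$$

We have $\partial_r\log m_j(r)=\int_0^1x^{r-1}(1-x^j)(1-x)^{-1}dx-j/r$. The second-order Taylor remainder of $m_j(r')/m_j(r)$ is $O(2^j\delta^2)$. Therefore

$$
F^{r,r'}=F+(r'-r)\mathcal LF+O(M\delta^2), \tag{11}
$$

where

$$
\mathcal LF(\xi,\mu)=\int_0^1\frac{F(\xi,\mu)-F(\xi,x\mu)}{1-x}x^{r-1}dx-\frac{\partial_wF}{r}.
$$

Both $\mathcal LF$ and its gradient are $O(M)$ on $\mathcal D$.

*The dispersion.* Take $F=\prod_kE_k\ge0$. At a point on a line of $\theta$, both $F$ and $\partial_wF$ are $O(M\delta^2)$. In the integral defining $\mathcal LF$, the range $x>1-\delta$ contributes $O(M\delta)$. By (8), the range $1/4\le x\le1/2$ contributes at most $-c+M\delta^2$. By nonnegativity, the rest contributes at most $M\delta^2\log(1/\delta)$.

Hence $\mathcal LF\le-c$ on the lines of $\theta$, and also on those of $\theta'$. On the latter, $F=O(M\delta^2)$. Now (10) and (11) give

$$
|r'-r|\le M(H+\delta^2). \tag{12}
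$$

*The lines.* Fix $k$, and put $\Delta=\ell_k'-\ell_k$ and $\delta_k=|a_k'-a_k|+|\alpha_k'-\alpha_k|$. There are $z_0\in[0,B]$ and an affine function $p$ with bounded coefficients such that

$$
p(e^z)\Delta(z)\ge c\delta_k(z-z_0)^2\qquad(0\le z\le B).
$$

If $\Delta$ has a zero $z_0$ in the interval, take $p(\xi)=\pm(\xi-e^{z_0})$. Otherwise, take $p=\pm1$ and let $z_0$ minimize $|\Delta|$.

Put $f(z,w)=(z-z_0)^2\prod_{j\ne k}\{w-\ell_j(z)\}^2$. Distinctness of the lines and the spread condition give $\int f\,d\Pi\ge c$. These functions are uniformly Lipschitz, so $\int f\,d\Pi'\ge c/2$. Classes other than $k$ contribute $O(\delta^2)$ to the last integral. Thus class $k$ contributes at least $c/4$.

Take $F=p(\xi)\,\partial_wE_k\prod_{j\ne k}E_j$. It is $O(M\delta^2)$ on every line of $\theta$, and on $\ell_j'$ for $j\ne k$. On $\ell_k'$, Taylor expansion gives

$$
\partial_wE_k[z,\ell_k'(z)]=\Delta(z)\,\partial_w^2E_k[z,\ell_k(z)]+O(M\delta^2).
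$$

By (8) and (9), it follows that $F\ge c\delta_kf-M\delta^2$ on $\ell_k'$. Hence $\int F\,d\Pi'\ge c\delta_k-M\delta^2$, and (10)–(12) give $\delta_k\le M(H+\delta^2)$.

Combining these bounds yields $\delta\le M(H+\delta^2)$. Since $M\delta\le1/2$, the claim follows. ∎

### S5. Proof of Theorem 1

The true law of cell $i$ belongs to $\mathcal P_i$ whenever $\mathcal A$ is the true bin. A union bound proves (a).

Consider the window containing $u_0$. Let $\mathcal A'$ be the true bin and $q=\lceil1/\kappa\rceil$. By a second union bound, with probability at least $1-\eta/n$ we discard every bin $\mathcal A$ for which

$$
\sum_iH_i^2\ge2\log(nN_n/\eta). \tag{13}
$$

The right side is $O(\log n)$.

The negative binomial Fisher information is bounded on our parameter range. Joint convexity of $H^2$ therefore gives $H(P^s_{\theta,G},P^s_{\theta',G})\le C|\theta-\theta'|$. Moreover, $P^s_{\theta,G}$ is linear in $G$ and the spread condition is convex. Consequently, for any $\theta'\in\mathcal A$,

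$$
H_i\ge\inf_{G,G'}H\bigl(P^{s_i}_{\theta(u_i),G},P^{s_i}_{\theta'(u_i),G'}\bigr)-C\rho_n, \tag{14}
$$

where $G$ is $1/q$-spread and $G'$ is arbitrary.

Put $\delta=d(\theta'(u_0),\theta(u_0))$, and fix a small $\delta_1>0$. If $\delta\ge\delta_1$, then for large $n$ the distance is at least $\delta_1/2$ throughout the window. Lemma 4(a) and (14) give $H_i\ge c$, so (13) holds. This proves (b).

For (c), it remains to exclude $\rho_ne^{C_1\Psi(\log n)}<\delta<\delta_1$, where $C_1$ is large. The true lines are separated, so one permutation is optimal throughout the window. After applying it, some coordinate of $\theta'-\theta$ has modulus at least $\delta/3$ at $u_0$. On the window, this coordinate is within $O(\rho_n)$ of a polynomial of bounded degree. By Markov's polynomial inequality, its modulus is at least $c\delta$ on a subinterval occupying a fixed fraction of the window.

At the design points in that subinterval, the distance $d(\theta'(u_i),\theta(u_i))$ lies between $1/n$ and $2\delta_1$. The corresponding $L$ is at most $\log n$, and

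$$
|\theta(u_i)-\theta^\circ|\le2(\log n)^{-4}\le L^{-3}.
$$

Lemma 4(b) applies, and (14) gives

$$
H_i\ge c\delta e^{-C\Psi(\log n)}-C\rho_n\ge\rho_n\log n.
$$

There are at least $c\rho_n^{-2}$ such points. Thus $\sum_iH_i^2\ge c\log^2n$, and the bin is discarded. ∎

### S6. Proof of Theorem 2

Put $\theta^\circ=\theta(u_0)$ and $\alpha^\circ=\alpha_1(u_0)$, and define $Q=Q(T)$ as in S2.

**Lemma 5.** *Let $G$ be as in Theorem 2. For a sufficiently large constant $C_2$ and large $T$, suppose that*

$$
L\ge C_2Q^2T\log T\quad\text{if }\alpha^\circ>0,\qquad\quad\log L\ge C_2\sqrt Q\quad\text{if }\alpha^\circ<0. \tag{15}
$$

*Let $\theta,\theta'\in\Theta$ lie in a small fixed neighbourhood of $\theta^\circ$ and differ only in their first slopes $\alpha,\alpha'$. Suppose that $\delta=|\alpha'-\alpha|\le e^{-L}$ and $|1/\alpha'-1/\alpha^\circ|\le Q^{-2}$. Then there is one $G'$ such that, for all $s\le B$,*

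$$
\chi^2(P^s_{\theta',G'}\,\|\,P^s_{\theta,G})\le C\delta^2T^{-T/2}.
$$

*Proof.* Binomial thinning converts depth $B$ to depth $s$ and cannot increase $\chi^2$, so take $s=B$. We leave the other classes unchanged. By joint convexity of $\chi^2$, it suffices to treat $K=1$.

*Step 1: means of statistics are holomorphic.* Let $\pi$ be the law of $W=a+\alpha Z$, and put $\beta=1/\alpha'$. Let $k_{\xi,\mu}(x,y)$ be the conditional mass function in (1). Define

$$
p=\int k_{e^{(w-a)/\alpha},\,e^w}\,d\pi(w),\qquad p'=\int k_{e^{\beta(w-a)},\,e^w}\,d\pi(w).
$$

Thus $p$ is the true mass function.

Put $q(\mu)=B\mu/(r+B\mu)$. Choose $\mu_1<\mu_2$ on either side of the upper endpoint of the support of $e^W$ at $\theta^\circ$, so close that $q(\mu_2)^2<q(\mu_1)$. Since $\Lambda$ is bounded away from zero, we have, uniformly near $\theta^\circ$,

$$
p(x,y)\ge c\,\frac{c^x}{x!}\binom{y+r-1}{y}q(\mu_1)^y.
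$$

For real $\psi$ with $\sum\psi^2p\le1$, put $F(\xi,\mu)=\sum\psi k_{\xi,\mu}$. Cauchy–Schwarz gives $|F|^2\le\sum|k_{\xi,\mu}|^2/p$. Summing the two series shows that, for a fixed complex neighbourhood $U$ of $[0,\mu_2]$, the function $F$ is holomorphic on $\mathbb C\times U$ and

$$
|F(\xi,\mu)|\le Ce^{C|\xi|^2}. \tag{16}
$$

Put $f(w)=F(e^{\beta(w-a)},e^w)$. We claim that

$$
\Bigl|\sum\psi(p'-p)\Bigr|\le C\delta T^{-T/4}+\tfrac14\int|f|\,d\pi. \tag{17}
$$

The left side is at most $C\delta\sup|\partial_\xi F(\xi,e^w)|$, where the supremum is over $|\xi|\le e^B$ and $w\in\operatorname{supp}\pi$. In particular, it is at most $Ce^{-L}$. We may therefore assume that $\int|f|\,d\pi\le Ce^{-L}$. The measure $\pi$ dominates a multiple of Lebesgue measure on a fixed interval, on which $f$ is uniformly Lipschitz. Hence $|f|\le Ce^{-L/2}$ on that interval.

*Step 2: propagation of smallness.* The function $f$ is holomorphic on a fixed half-plane $\operatorname{Re}w<w_1$. It is also holomorphic within a fixed distance of each half-line $(-\infty,\log\mu_2]+2\pi\mathrm im$. On these sets, $|f(w)|\le C\exp(Ce^{2\beta\operatorname{Re}w})$.

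Put $w_*=w_1-2$. The two-constants theorem gives $|f|\le e^{-cL}$ on the disc $|w-w_*|\le1$.

Consider the strip $w_1-b<\operatorname{Re}w<w_1$. If $\beta>0$, take $b=\infty$ and $A=C$. If $\beta<0$, take $b=c_0\log L$ with $c_0$ small, and $A=C\sqrt L$. In either case, $\log|f|\le A$ on the strip.

Let $g$ be the Green function of the strip with pole $w_*$. Comparison with the half-plane gives $g\le\log5$ on $|w-w_*|=1$. The maximum principle for subharmonic functions bounded above now gives $\log|f|\le A-cLg$ outside the disc. Mapping the strip to a half-plane shows that

$$
g(w_*+\mathrm i\tau)=\frac12\log\Bigl\{1+\frac{\sin^2(2\pi/b)}{\sinh^2(\pi\tau/2b)}\Bigr\},
$$

with the value $\frac12\log(1+16/\tau^2)$ when $b=\infty$.

Let $1\le|\tau|\le7Q$. If $\beta>0$, then $g\ge c/Q^2$. If $\beta<0$, then $g\ge cb^{-2}e^{-7\pi Q/b}\ge L^{-1/4}$ by (15). Thus $\log|f(w_*+\mathrm i\tau)|$ is at most $C-cL/Q^2$ in the first case, and at most $-cL^{3/4}$ in the second.

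Apply the two-constants theorem once more, in the translates by $2\pi\mathrm im$ of one fixed bounded domain. With $C_2$ large in (15), we obtain

$$
|f(w+2\pi\mathrm im)|\le T^{-T}\qquad(w\in\operatorname{supp}\pi,\ 0\le m<Q). \tag{18}
$$

*Step 3: interpolation across the curve.* Fix $w\in\operatorname{supp}\pi$. The values in (18) are the values of the entire function $F(\cdot,e^w)$ at the points $e^{\beta(w-a)}e^{2\pi\mathrm i\beta m}$.

By (4), we can choose $T$ of these points, with one value of $\beta m$ modulo one in each interval $[j/T,j/T+1/(2T)]$. Their arguments are separated by at least $\pi/T$. The product of the distances from any one of them to the others is therefore at least $(c/T)^{T-1}(T-1)!\ge c^T$.

Lagrange interpolation, with Hermite's remainder integral on $|\xi|=\sqrt T$ and the bound (16), gives

$$
|F(\xi,e^w)|\le C^T(T^{-T}+T^{-T/2})\le T^{-T/4}\qquad(|\xi|\le2e^B).
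$$

Cauchy's estimate for $\partial_\xi F$ proves (17).

*Step 4: duality.* In $L^2(p)$, consider the convex set

$$
\Bigl\{p^{-1}\int h(w)\,k_{e^{\beta(w-a)},\,e^w}\,d\pi(w):\ |h|\le\tfrac14\Bigr\}.
$$

Its support function at $\psi$ is $\frac14\int|f|\,d\pi$. By (17) and Hilbert-space separation, its distance from $(p'-p)/p$ is at most $C\delta T^{-T/4}$. Hence, for some $|h|\le1/4$, replacing $\pi$ by $(1-h)\pi$ in $p'$ gives $p''$ with

$$
\|p''/p-1\|_{L^2(p)}\le C\delta T^{-T/4}.
$$

The total mass of $p''$ is then $1+O(\delta T^{-T/4})$, so normalization preserves the bound. Let $G'$ be the image of the normalized measure $(1-h)\pi$ under $w\mapsto\beta(w-a)$. It is supported in $[0,B]$ because $\alpha/\alpha'$ is close to one. ∎

To prove the theorem, take $L=c_1\log n$ with $c_1$ small, and let $T$ be the largest integer satisfying (15). Then $T\to\infty$, $Q\le L$ and $T\log T=o(L)$. Put

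$$
M_n=T^{T/(8+4/\nu)},\qquad\delta_n=\rho_nM_n.
$$

If $\nu<\infty$, let $\varphi$ be a smooth function supported in $[-1,1]$ with $0\le\varphi\le\varphi(0)=1$. Set

$$
\alpha_1'(u)=\alpha_1(u)+\delta_n\varphi\{(u-u_0)/h_n\},\qquad h_n=C\delta_n^{1/\nu}.
$$

For $C$ and $n$ large, $\theta'\in\mathcal H_\nu$. In the static model, set $\alpha_1'=\alpha_1+\delta_n$ and $h_n=1$.

Wherever the slope is altered, both parameters are within $n^{-c}$ of $\theta^\circ$. Also $\delta_n\le e^{-L}$. Lemma 5 supplies $G_i'$ at these points, and elsewhere we keep $G$. The sum of the $\chi^2$ divergences is at most

$$
Cnh_n\delta_n^2T^{-T/2}\le CM_n^{2+1/\nu}T^{-T/2}=CT^{-T/4}\to0.
$$

The total variation distance between the product laws therefore tends to zero.

Finally, $\log M_n\asymp T\log T$. If $Q=O(T)$, then (15) gives $T^3\log T\asymp L$ for a positive slope and $T\asymp\log^2L$ for a negative slope. If $Q=T^{1+o(1)}$, it gives $T=L^{1/3+o(1)}$ and $T=(\log L)^{2+o(1)}$, respectively. These yield the orders in the table. ∎

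### S7. Proof of Theorem 3

We use duality and moment matching, as is standard for Poisson mixtures (see Wu and Yang, 2016). Put $J=\lceil2/\gamma\rceil$ and $m=\lceil3\log n/\log\log n\rceil$. Consider functions

$$
f(z)=\sum_{j=0}^Jz^jp_j(e^z),
$$

where the $p_j$ are real polynomials of degree at most $m$. We first show that

$$
\max_j\sup_{|\xi|=1}|p_j(\xi)|\le e^{Cm}\int|f|\,dG. \tag{19}
$$

Normalize the left side to one, and put $R=B+2\pi(J+1)$. Since $|p_j(\xi)|\le\max(1,|\xi|)^m$, the function $\tilde f=e^{-Cm}f$ is bounded by one on $|z|\le2R$. It is uniformly Lipschitz on $[0,B]$, so its supremum there is at most $C(\int|\tilde f|\,dG)^{1/2}$. By the two-constants theorem,

$$
\sup_{|z|\le R}|\tilde f(z)|\le C\Bigl(\int|\tilde f|\,dG\Bigr)^c.
$$

For $0\le\tau\le2\pi$, the values $f(\mathrm i\tau+2\pi\mathrm il)$, $0\le l\le J$, determine the $p_j(e^{\mathrm i\tau})$ through a Vandermonde system with bounded inverse. Hence $\sup_{|z|\le R}|f|\ge c$, and (19) follows. In particular, $f$ determines the $p_j$.

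Fix $i$ and write $\alpha(u_i)=(1+x)\alpha_n$, so that $|x|\le n^{-\gamma}$. By (19), the linear functional

$$
f\mapsto\sum_{j=0}^J\{(1+x)^{-j}-1\}\int z^jp_j(e^z)\,dG
$$

has norm at most $n^{-\gamma}e^{Cm}\le1/2$ on this subspace of $L^1(G)$. By the Hahn–Banach theorem, it equals $\int fh\,dG$ for some $|h|\le1/2$. It vanishes on constants, so $G_i=(1+h)G$ is a probability law. Writing $\lambda=e^z-1$, we have

$$
\int\lambda^l\{\alpha(u_i)z\}^j\,dG_i=\int\lambda^l(\alpha_nz)^j\,dG\qquad(l\le m,\ j\le J). \tag{20}
$$

As a map into $\ell^1$, the Poisson mass function is entire in $\lambda$, with norm at most $e^{2B|\lambda|}$. Its Taylor polynomial of degree $m$ therefore has error at most $(C/m)^m=O(n^{-2})$ on the range of $\lambda$.

The negative binomial mass function with mean $s_ie^{a+y}$ is a smooth $\ell^1$-valued function of $y$, uniformly in $s_i$. Its Taylor polynomial of degree $J$ has error $O(n^{-2})$ for $|y|\le2Bn^{-\gamma}$.

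By (20), the product of the two Taylor polynomials has the same integral under both models. The two laws of cell $i$ are thus within $O(n^{-2})$ in total variation. Summing over cells proves the theorem. ∎

## References

Barry, T., Roeder, K. and Katsevich, E. (2024). Exponential family measurement error models for single-cell CRISPR screens. *Biostatistics* 25. arXiv:2201.01879.

Birgé, L. (2013). Robust tests for model selection. *IMS Collections* 9, 47–64.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–1385.

Coman, D. and Poletsky, E. A. (2010). Polynomial estimates, exponential curves and Diophantine approximation. *Mathematical Research Letters* 17, 1125–1136.

Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46, 2844–2870.

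Huang, M., Li, R. and Wang, S. (2013). Nonparametric mixture of regression models. *Journal of the American Statistical Association* 108, 929–941.

Jiang, F. and Ma, Y. (2022). Poisson regression with error corrupted high dimensional features. *Statistica Sinica* 32, 2023–2046.

Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Annals of Statistics* 32, 1781–1804.

Khinchin, A. Ya. (1964). *Continued Fractions*. University of Chicago Press.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics* 27, 887–906.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Li, L., Palta, M. and Shao, J. (2004). A measurement error model with a Poisson distributed surrogate. *Statistics in Medicine* 23, 2527–2536.

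Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Sarkar, A. and Stephens, M. (2021). Separating measurement and expression models clarifies confusion in single-cell RNA sequencing analysis. *Nature Genetics* 53, 770–777.

Shi, P., Zhou, Y. and Zhang, A. R. (2022). High-dimensional log-error-in-variable regression with applications to microbial compositional data analysis. *Biometrika* 109, 405–420.

Stefanski, L. A. and Carroll, R. J. (1987). Conditional scores and optimal scores for generalized linear measurement-error models. *Biometrika* 74, 703–716.

Tsiatis, A. A. and Ma, Y. (2004). Locally efficient semiparametric estimators for functional measurement error models. *Biometrika* 91, 835–848.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62, 3702–3720.

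Zhao, Q., Greenwood, C. M. T. and Zhang, Q. (2026). Varying-coefficient mixture of experts model for dynamic heterogeneous populations: application to mouse cortical development. arXiv:2601.01699.
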